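# Learning to Distill Every Gaussian Mixture Diffusion from a Black-Box Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an accurate student for the probability flow of a Gaussian mixture can be found efficiently. Samples alone are unlikely to suffice: for $K$ components in dimension $d$, statistical query algorithms need $d^{\Omega(K)}$ resources. We show that this barrier disappears given black-box access to a teacher whose scores are sufficiently accurate in mean square. For arbitrary weights, means and covariances, we learn in quasi-polynomial time a one-step ReLU–ReQU student of polylogarithmic depth. It approximates the exact flow map seed by seed and never calls the teacher. No separation or identifiability is assumed. When the components share an unknown covariance, as they do in the known hard instances, we learn the density in polynomial time, and also the flow map outside any fixed fraction of seeds. The main step uses Langevin dynamics to recover the shape of each component up to a polylogarithmic error. In the resulting coordinates the mixture is a sum of matrix product functions, which can be learned from queries.

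**Keywords and phrases:** Diffusion Model; Trajectory Distillation; Probability Flow ODE; Query Learning; Gaussian Mixture Model.

## 1 Introduction

This paper treats diffusion distillation as a computational problem. A diffusion model generates a sample by integrating an ordinary differential equation (ODE) driven by a learned score [2]. Trajectory distillation replaces that integration by a student network which sends each seed to the same endpoint [3]. A theory of distillation must show both that a good student exists and that an algorithm can find it.

Gao, Li, Shi and Zhou [1] address existence for isotropic Gaussian mixture models (GMMs). They approximate the score by ReLU–ReQU networks of polylogarithmic depth. They approximate the flow map by $\widetilde O(\varepsilon^{-1})$ residual blocks with error $O(e^{\Lambda}\varepsilon)$, where $\Lambda$ grows like the squared ratio of mode separation to noise. Among the questions they leave open are non-isotropic mixtures and the learnability of such networks.

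Together, these two questions meet a known obstruction. Non-isotropic mixtures are hard to learn from samples [4–6], because thin parallel components can add up to something that looks Gaussian. A teacher exposes this particular construction, since its score points along the hidden direction [7]. It is much less clear that a teacher helps for every mixture. There may be many hidden directions, each belonging to different components. The parameters need not be identifiable from an inexact teacher, and the teacher may be arbitrarily wrong away from the data.

To state the results, let $n$ be a common upper bound on the dimension, the number of components, the norms of the means, the norms of the covariances and their inverses, the noise horizon, and the inverse accuracy. The learner may query the teacher at any point and noise level. It must return a network that works without the teacher.

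**Contributions.**

- We learn the density of every Gaussian mixture in time $N=\exp(\log^C n)$ from a teacher with root mean square error $1/N$ (Theorem 1).
- In time of the same form, we find a student $\Psi$ of depth $\log^C n$ with $\|\Psi-\Phi_{0\leftarrow T}\|_{L^2(p_T)}\le 1/n$, where $\Phi_{0\leftarrow T}$ is the exact flow map (Theorem 2(a)). No factor $e^\Lambda$ appears.
- For a common unknown covariance, we learn the density in time $n^C$, and the flow map outside a fraction $\delta$ of seeds in time $n^{C/\delta}$ (Theorems 1 and 2(b)). This case contains the model of [1] and the hard instances of [4].

**Organization.** Section 2 reviews earlier work. Section 3 fixes the model and proves an overlap inequality. Sections 4 and 5 state the theorems and outline their proofs. The complete proofs are in Appendices A and B.

## 2 Related Work

**Learning mixtures from samples.** Algorithms for general mixtures take time at least exponential in $K$ [8, 9]. When $d$ exceeds a fixed power of $K$, statistical query algorithms need either $d^{\Omega(K)}$ queries or tolerance $d^{-\Omega(K)}$. This holds even for a common covariance and polynomially bounded parameters [4]. Lattice assumptions give related lower bounds for densities and scores [5–7]. For isotropic mixtures, the algorithms we know of are quasi-polynomial in general [10, 11], and polynomial under restrictions on the means [12].

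**Learning from a trained model.** Boix-Adserà [14] proposed that distillation can be computationally easier than learning. Liu and Moitra [15] learn low-rank language models from conditional queries. Closest to our setting, Chewi, Kalavasis, Mehrotra and Montasser [13] convert a score oracle into a density estimator. Their estimator calls the oracle at every evaluation, and Lemma 1 is a version of their reduction. Our task is to dispense with the oracle. We know of no earlier method that does this for general mixtures, with an inexact teacher, in time subexponential in $K$.

**Sampling and flow approximation.** Li, Cai and Wei [24] bound the score Jacobian at typical points of an isotropic mixture. Proposition 1 plays that role here. Gatmiry, Chen and Salim [25] approximate trajectories by polynomials in time; see also [26, 27] for samplers with few queries. These samplers keep the oracle at generation time. Yakovlev [28] studies flow maps learned by empirical risk minimization, whereas our concern is running time.

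**Techniques.** Lemma 5 adapts the sequential projection method for matrix product states [18, 19], with estimators in the style of Kushilevitz and Mansour [16]. Combining such a routine with subgradient descent follows Gopalan, Kalai and Klivans [17]. Langevin dynamics started from mixture samples is studied in [20], and parallel Picard iteration for diffusions in [30]. The main new ingredient is the covering argument of Lemmas 2–4.

## 3 Theoretical Setup

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms.

### 3.1 Forward process and GMM initialization

Let $p=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^d$. Set $p_t=p*\mathcal N(0,tI)$ and $s_t=\nabla\log p_t$. The probability flow ODE is
$$\dot x_t=-\tfrac12 s_t(x_t).\tag{1}$$
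Its flow map $\Phi_{t'\leftarrow t}$ transports $p_t$ to $p_{t'}$.

This is the Ornstein–Uhlenbeck model of [1] in different coordinates. If that process has contracted the data by a factor $m$, dividing its state by $m$ gives the law $p_t$ with $t=m^{-2}-1$. The same scaling identifies the two flows.

**Assumption 1.** The learner knows $T$ and an integer $n\ge3$ such that
$$d,K,T\le n,\qquad |\mu_k|\le n,\qquad n^{-1}I\preceq\Sigma_k\preceq nI .$$

We put $L=\log n$. Enlarging $n$ preserves the assumption, so we take $1/n$ as the target accuracy and suppose that $n$ exceeds a large absolute constant.

Let $p_{k,t}$ be the $k$-th component of $p_t$, with score $s_{k,t}$ and posterior weight $\gamma_k=\pi_kp_{k,t}/p_t$. Then
$$s_t=\sum_k\gamma_ks_{k,t},\qquad \nabla s_t=-\sum_k\gamma_k(\Sigma_k+tI)^{-1}+\operatorname{Cov}_\gamma(s_{k,t}).\tag{2}$$
The weights are a softmax of quadratic functions. Hence $s_t(x)$ and its first two derivatives in $(x,t)$ are bounded by $n^C(1+|x|)^C$. We call these the *crude bounds*. Jensen's inequality also gives $\mathbb E_{p_t}|s_t|^2\le n^2$ and $\mathbb E_{p_t}|s_t|^4\le3n^4$.

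### 3.2 The teacher

**Assumption 2.** The learner can evaluate measurable fields $\hat s_t$ satisfying
$$\mathbb E_{p_t}|\hat s_t-s_t|^2\le\eta^2\qquad(0\le t\le1/\eta).$$

No continuity of the teacher is required, and no samples from $p$ are supplied. We count operations on real numbers. A teacher query, a Gaussian draw, an arithmetic operation and an elementary function each cost one unit. A symmetric eigendecomposition has polynomial cost.

### 3.3 An overlap inequality

For $\xi\sim\mathcal N(0,I)$ and symmetric $E$ with $\|E\|_{\rm op}\le1/4$, direct integration gives
$$\log\mathbb E\exp\big(\langle v,\xi\rangle+\xi^\top E\xi-\operatorname{tr}E\big)\le|v|^2+2\|E\|_F^2.\tag{3}$$

**Proposition 1.** *Let $P_1,P_2$ be Gaussian densities with precision matrices $A_1,A_2\preceq I$, and let $g=\nabla\log(P_2/P_1)$. Then*
$$\int\sqrt{P_1P_2}\,\exp\big(c|g|^2+c\|A_1-A_2\|_F^2\big)\le1 .$$

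*Proof.* Let $\alpha=\int\sqrt{P_1P_2}$. The density $\nu=\sqrt{P_1P_2}/\alpha$ is Gaussian with precision $\bar A=(A_1+A_2)/2$ and some mean $\bar m$. In the coordinate $\xi=\bar A^{1/2}(x-\bar m)$, write
$$\tfrac12\log(P_2/P_1)=\text{const}+\langle b,\xi\rangle-\tfrac12\xi^\top B\xi,\qquad B=\tfrac12\bar A^{-1/2}(A_2-A_1)\bar A^{-1/2}.$$
Here $\|B\|_{\rm op}<1$. Both $(P_2/P_1)^{1/2}$ and its reciprocal have $\nu$-mean $1/\alpha$. Multiplying these two identities gives
$$\alpha^{-2}=\det(I-B^2)^{-1/2}\exp\big(b^\top(I-B^2)^{-1}b\big).$$
With $\Delta^2=|b|^2+\|B\|_F^2$, we therefore have
$$\alpha\le e^{-\Delta^2/4},\quad g=2\bar A^{1/2}(b-B\xi),\quad \nabla\log P_1=-\bar A^{1/2}\xi-\tfrac g2,\quad\|A_1-A_2\|_F\le2\Delta.\tag{4}$$
By (3), the integral in the statement is at most $\alpha e^{Cc\Delta^2}$. This is at most one for small $c$. ∎

We apply such bounds as follows. Let $(k,X)$ be a labelled sample from a mixture $\sum_j\pi_jP_j$ with posterior weights $\gamma_j$. Since $\pi_kP_k\gamma_j\le\sqrt{\pi_j\pi_kP_jP_k}$, any nonnegative functions $F_{jk}$ satisfy
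$$\mathbb E\sum_j\gamma_j(X)F_{jk}(X)\le K\max_{j,k}\int\sqrt{P_jP_k}\,F_{jk}.\tag{5}$$

**Remark 1.** Thus components that compete at a typical point have similar scores and Hessians, in the metric of the added noise. We will choose that noise to be anisotropic and adapt it to one component.

## 4 Learning Theory for the Mixture Density

### 4.1 Hypothesis class

The *standard coordinates* $z_1,\dots,z_d$ of a Gaussian density $g$ are its centred, unit-variance coordinates along a choice of principal axes. Let $\mathcal M(N)$ consist of sums of at most $N$ functions
$$g(x)\,Q_1(z_1)Q_2(z_2)\cdots Q_d(z_d).\tag{6}$$
Here $Q_i$ is a matrix of univariate polynomials, $Q_1$ has one row, and $Q_d$ has one column. The matrix dimensions, the degrees and the coefficients in the orthonormal Hermite basis are bounded by $N$. So are the norms of the mean, covariance and precision of $g$. Different terms may use different Gaussians, and the sum need not be positive.

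Isotropic noise acts independently along principal axes. The heat flow of (6) is therefore explicit, and one hypothesis supplies scores at all noise levels.

### 4.2 Main learning theorem

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Suppose Assumptions 1 and 2 hold with $\eta\le1/N$, where $N=\exp(\log^Cn)$. The algorithm uses at most $N$ operations and, with probability at least $2/3$, returns $q\in\mathcal M(N)$ such that*
$$\|q-p\|_{L^1}\le1/n .$$
*If $\Sigma_1=\dots=\Sigma_K$, a variant achieves this with $N=n^C$, without knowing the common covariance.*

*Proof outline.* The full proof is in Appendix A. The teacher first yields a sampler and approximate values of $p$.

Given a matrix $W$, we add $\mathcal N(0,W)$ noise to a sample and run Langevin dynamics for the posterior, starting from that sample. The dynamics need not mix. Even so, its mean and covariance agree, up to logarithmic errors, with those of the posterior under the sample's own component. After $O(\log n)$ such probes of one component, a matrix iteration brings $W$ within polylogarithmic distance of its covariance. Hitting the same component each time has probability $n^{-O(\log n)}$, so we repeat the procedure that many times.

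In the coordinates of $W$, the component is a superposition of product functions of quasi-polynomial total weight. This holds without finding its remaining thin directions. Subgradient descent, with each gradient compressed into a matrix product, then learns the density. For a common covariance, the inverse Fisher information matrix replaces the iteration and all weights are polynomial. ∎

**Remark 2.** The instances of [4] have a common covariance and satisfy Assumption 1 with $n$ polynomial in $d$. For that class, density estimation takes polynomial time with a teacher, but requires $d^{\Omega(K)}$ resources with statistical queries to the data.

## 5 Flow Approximation and Black-Box Distillation

As in [1], each layer of a ReLU–ReQU network uses the activation $z_+$ or $z_+^2$. The *size* of a network is its number of nonzero parameters. We do not restrict their magnitudes.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\eta\le1/N$. In each case below, a randomized algorithm uses at most $N$ operations and returns a ReLU–ReQU network $\Psi$ of size at most $N$. The stated guarantee holds with probability at least $2/3$ over the algorithm.*

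*(a) For arbitrary covariances, $N=\exp(\log^Cn)$. The network has depth at most $\log^Cn$, and*
$$\big(\mathbb E_{X\sim p_T}|\Psi(X)-\Phi_{0\leftarrow T}(X)|^2\big)^{1/2}\le1/n .$$

*(b) For a common covariance and $0<\delta<1$, $N=n^{C/\delta}$. The network is a composition of residual blocks, and*
$$\mathbb P_{X\sim p_T}\big(|\Psi(X)-\Phi_{0\leftarrow T}(X)|>1/n\big)\le\delta .$$

*Proof outline.* The full proof is in Appendix B. The heat flow of the learned density gives shallow score networks that are uniformly accurate near most exact trajectories. For (a), typical trajectories are holomorphic in time on discs of relative radius $cL^{-3/2}$. Polynomial extrapolation therefore crosses the horizon in $O(L^{5/2})$ segments. For (b), the stability exponent along a trajectory has mean at most $\log K$, so Euler steps suffice. ∎

**Remark 3.** The theorem assumes nothing about the size, depth or Lipschitz constant of the teacher. Separation and noise level enter only through $n$. In the isotropic model, part (b) is polynomial in their ratio, whereas the factor $e^\Lambda$ of [1] is exponential in its square.

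## 6 Conclusion

Every Gaussian mixture diffusion can be distilled from a black-box teacher in quasi-polynomial time, into a student of polylogarithmic depth. For a common covariance, polynomial time suffices at any fixed failure probability over seeds.

The results have limits. In the general case, the student's size and the inverse teacher error are quasi-polynomial. The polynomial-time student is not shown to be shallow. The algorithm chooses its own queries and works in real arithmetic, so it gives no guarantee for gradient training on recorded trajectories. Whether arbitrary covariances can be handled in polynomial time remains open.

## Appendix A. Proof of Theorem 1

We use four standard facts; see [22] for the first and [29] for the others. Here $\mathsf h$ denotes differential entropy.

- **Girsanov bound.** Two diffusions with the same initial law, noise $\sqrt\kappa\,dB$ and adapted drifts $b,\hat b$ have path relative entropy at most $(2\kappa)^{-1}\int\mathbb E|b-\hat b|^2$. The expectation is under the first diffusion.
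- **Logarithmic Sobolev inequality.** A Gaussian $\nu$ with covariance at most $I$ satisfies $\operatorname{Ent}_\nu f\le\frac12\int|\nabla f|^2f^{-1}d\nu$.
- **Entropy inequality.** $\mathbb E_\rho F\le\mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^F$.
- **Stam's inequality.** A density with Fisher information matrix $J$ has $\mathsf h\ge\frac12\log\det(2\pi eJ^{-1})$.

### A.1 Samples and density values

The first lemma uses the variational bound of [21] and a discretization argument as in [23]; compare [13].

**Lemma 1.** *Let $0<\beta<1/4$ and $\eta\le(\beta/n)^C$. With $(n/\beta)^C$ operations one can sample within total variation $\beta$ of $p$. There is also a function $f\ge0$ with $\int f\le1$ and $\|f-p\|_1\le\beta$. At every $x$, the same number of operations gives a random estimate $\hat f(x)$ with*
$$\mathbb P\big(|\hat f(x)-f(x)|>\beta f(x)\big)\le\beta .$$

*Proof.* Project the teacher's values onto a ball of radius $B$. By the fourth moment bound, its error becomes at most $\eta'=\eta+2n^2/B$.

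Let $P$ be the law of the chain with $X_0\sim p$ and $X_i\mid X_{i-1}\sim\mathcal N(X_{i-1},hI)$, for $i\le m=T_1/h$. Let $Q$ be the law of the reverse chain with
$$X_m\sim\mathcal N(0,T_1I),\qquad X_{i-1}\mid X_i\sim\mathcal N\big(X_i+h\hat s_{ih}(X_i),hI\big).$$
Along the continuous noising process, the score is a martingale in reversed time. Its squared increments telescope, with total mean at most $n^2$. The Girsanov bound gives
$$\mathrm{KL}(P\|Q)\le\frac{\mathbb E|X_0|^2}{2T_1}+T_1\eta'^2+hn^2 .$$
Choose $T_1$, $1/h$ and $B$ polynomial in $n/\beta$ so that this is at most $\beta^2/4$. The $X_0$-marginal $Q_0$ of $Q$ is then the required sampler.

Define
$$\log f(x)=\mathbb E_P\Big[\log\frac{Q(X_0,\dots,X_m)}{P(X_1,\dots,X_m\mid X_0)}\,\Big|\,X_0=x\Big].$$
Jensen's inequality gives $f\le Q_0$ everywhere, including where the teacher is inaccurate. Hence $\int f\le1$. Also $\int p\log(p/f)=\mathrm{KL}(P\|Q)$, so
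$$\int(\sqrt p-\sqrt f)^2\le2-2\int\sqrt{pf}\le\mathrm{KL}(P\|Q).$$
Cauchy–Schwarz yields $\|p-f\|_1\le\beta$.

Finally, writing $\hat s_i=\hat s_{ih}(X_i)$,
$$\log f(x)=-\frac{|x|^2}{2T_1}-\frac d2\log(2\pi eT_1)-\mathbb E\Big[\sum_i\Big(\langle X_i-X_{i-1},\hat s_i\rangle+\frac h2|\hat s_i|^2\Big)\,\Big|\,X_0=x\Big].$$
The sum has variance at most $(n/\beta)^C$, uniformly in $x$. Averaging independent copies and applying Chebyshev's inequality gives $\hat f$. ∎

### A.2 Langevin probes

Let $n^{-6}I\preceq W\preceq n^6I$. In this subsection all quantities are expressed in the *frame of $W$*, that is, in the coordinates $W^{-1/2}x$. The crude bounds remain valid there.

A *probe* with shape $W$ and integer parameter $R$ draws a labelled sample $(k,X_0)$ from $p$. It sets $Y=X_0+Z$ with $Z\sim\mathcal N(0,I)$. From $X_0$ it runs $\lceil e^{2R}\rceil$ conditionally independent copies of
$$dX_u=\big(\nabla\log p(X_u)+Y-X_u\big)\,du+\sqrt2\,dB_u\tag{7}$$
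until time $R$. It returns $Y$ and the empirical mean $\hat m$ and covariance $\hat S$ of the endpoints. The label $k$ is not observed.

Under component $j$ alone, the posterior given $Y$ would be $\nu_j=\mathcal N(m_j,S_j)$, where
$$S_j=\Sigma_j(\Sigma_j+I)^{-1},\qquad m_j=\mu_j+S_j(Y-\mu_j).$$

**Lemma 2.** *If $R\ge CL$, then with probability at least $1-e^{-R/2}$,*
$$|\hat m-m_k|^2+\|\hat S-S_k\|_F\le CR.\tag{8}$$
*If $\eta\le(\beta e^{-R})^C$, the output can be simulated within total variation $\beta$ using $(e^R/\beta)^C$ operations.*

*Proof.* The full posterior is $\nu=\sum_j\gamma_j\nu_j$, where $\gamma_j$ is the probability of label $j$ given $Y$. Given $Y$, the process (7) is stationary with law $\nu$.

*Step 1: relative entropy.* Let $f_u\nu$ be the law of $X_u$ given $(X_0,Y)$. Put $H(u)=\operatorname{Ent}_\nu f_u$ and $w_j(u)=\gamma_j\int f_u\,d\nu_j$. The $w_j$ form a probability vector, and $H'=-\int|\nabla f_u|^2f_u^{-1}d\nu$. The logarithmic Sobolev inequality for each $\nu_j$ gives
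$$H=\sum_j\gamma_j\operatorname{Ent}_{\nu_j}f_u+\sum_jw_j\log\frac{w_j}{\gamma_j}\le-\tfrac12H'+R+r(u),$$
where $r(u)=\sum_jw_j(u)\,(\log(1/\gamma_j)-R)_+$. Stationarity gives $\mathbb E[w_j\mid Y]=\gamma_j$, so $\mathbb E\,r(u)\le Ke^{-R}$.

To start the differential inequality, note that $\mathbb EH(1)=\mathsf h(X_1\mid Y)-\mathsf h(X_1\mid X_0,Y)$. The first term is at most $\mathsf h(Z)$. For the second, compare the conditional law of $X_1$ with $\mathcal N(X_0,2I)$, whose density is at most one. The Girsanov bound gives $-\mathsf h(X_1\mid X_0,Y)\le n^C$. Thus $\mathbb EH(1)\le n^C$.

Integrating the inequality,
$$H(R)\le R+e^{-2(R-1)}H(1)+2\int_1^Re^{-2(R-u)}r(u)\,du .$$
Hence $H(R)\le R+1$ except with probability $n^Ce^{-R}$.

*Step 2: moments.* Put $\Delta_j^2=|m_j-m_k|^2+\|S_j-S_k\|_F^2$. The components of the law of $Y$ have precisions $I-S_j\preceq I$ and scores $m_j-Y$. Proposition 1 and (5) show that, except with probability $Ke^{-R}$,
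$$\sum_j\gamma_je^{c\Delta_j^2}\le e^R .$$
On this event, $\log\mathbb E_\nu e^{\langle v,x-m_k\rangle}\le R+C|v|^2$ for every $v$. Apply the entropy inequality and optimize over $v$. The mean of $f_R\nu$ then lies within $C\sqrt R$ of $m_k$.

Next let $E$ be symmetric with $\|E\|_F=c'$, a sufficiently small constant. By (3),
$$\log\mathbb E_{\nu_j}\exp\big((x-m_k)^\top E(x-m_k)-\operatorname{tr}(ES_k)\big)\le1+c\Delta_j^2 .$$
Average the exponentials over $j$ and apply the entropy inequality again. The second moment of $f_R\nu$ about $m_k$ lies within $CR$ of $S_k$ in Frobenius norm. By the bound on the mean, so does its covariance.

The endpoints have unconditional fourth moments at most $n^C$. The empirical errors are therefore at most one, except with probability $n^Ce^{-R}$. This proves (8).

*Step 3: simulation.* Discretize (7) with step $h$ and use $\hat s_0$ in place of the score. In the exact process, each $X_u$ has unconditional law $p$, so Assumption 2 applies at every grid time. The crude bounds show that the drift changes by at most $n^Ch$ in mean square within a step. The Girsanov bound for all copies together is at most $n^CRe^{2R}(\eta^2+h)$. Take $h$ small enough, use Pinsker's inequality, and draw $X_0$ by Lemma 1. ∎

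### A.3 Covering by product functions

Let $\varphi$ be the standard Gaussian density. Let $\mathcal P_b\subset L^2(\varphi)$ consist of the polynomials of degree less than $b$ in each variable. A *product* is a complex function $\prod_i\psi_i(x_i)$.

For $\psi\in\mathcal P_b$, let $\|\psi\|_\wedge$ be the infimum of $\sum_l\|\psi^{(l)}\|_2$ over decompositions of $\psi$ into products $\psi^{(l)}\in\mathcal P_b$. This norm dominates the $L^2$ norm. For any other Gaussian, we use these definitions in its standard coordinates.

**Lemma 3.** *Let $R\ge L$, $|v|^2\le R$ and $f=\mathcal N(v,\Gamma)/\varphi$. In each case below, there is a real $\psi\in\mathcal P_b$ with $\|f-\psi\|_{L^2(\varphi)}\le n^{-2}$.*

*(i) If $\Gamma\preceq\frac32I$ and $\|\log\Gamma\|_F^2\le R$, one can take $b,\|\psi\|_\wedge\le e^{CLR}$.*

*(ii) If $\Gamma\preceq I$ and $\det\Gamma\ge e^{-R}$, one can take $b,\|\psi\|_\wedge\le e^{CR}$.*

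*Proof.* Split $\mathbb R^d$ into two orthogonal invariant subspaces of $\Gamma$. In case (i), the first carries the eigenvalues below $1/2$. In case (ii), it is the whole space. Write $f=f_1f_2$ accordingly, with parameters $(v_1,\Gamma_1)$ and $(v_2,\Gamma_2)$.

For $\omega\sim\mathcal N(0,\Gamma_1^{-1}-I)$ on the first subspace,
$$f_1(x)=(\det\Gamma_1)^{-1/2}\,\mathbb E_\omega\Big[e^{\langle v_1,x\rangle-|v_1|^2/2}\,e^{i\langle\omega,x-v_1\rangle}\Big].\tag{9}$$
The integrand is a product in every orthonormal basis, and its $L^4$ norm is at most $e^{3R/2}$. Also $\det\Gamma_1\ge e^{-2R}$. In case (ii), put $\tilde f=f$.

In case (i), let $f_{2,j}$ be the Hermite component of $f_2$ of degree $j$. The Hermite coefficients have generating function $\exp(\langle z,v_2\rangle+z^\top(\Gamma_2-I)z/2)$. Rescale $z$ by $\sqrt{3/2}$ and put $E=\frac32(\Gamma_2-I)$, so that $\|E\|_{\rm op}\le3/4$. The formula for the squared norm of a Gaussian likelihood ratio gives
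$$\sum_j(3/2)^j\|f_{2,j}\|_2^2=\det(I-E^2)^{-1/2}\exp\big(\tfrac32v_2^\top(I-E)^{-1}v_2\big)\le e^{CR}.$$
Truncate $f_2$ at degree $r=\lceil C'R\rceil$ and multiply by $f_1$ to obtain $\tilde f$. The two factors depend on independent variables, so $\|f-\tilde f\|_2\le n^{-2}/2$ for large $C'$.

In the original coordinates, the truncation is a combination of at most $(d+1)^r$ orthonormal Hermite products, with coefficients at most $e^{CR}$. Each has $L^4$ norm at most $3^{r/2}$, by hypercontractivity. With (9) and Hölder's inequality, this writes $\tilde f$ as an integral of products of total $L^2$ weight at most $e^{CLR}$. In case (ii) the weight is at most $e^{CR}$.

Let $\psi=\Pi\tilde f$, where $\Pi$ is the orthogonal projection onto $\mathcal P_b$. This projection sends products to products and does not increase norms. It also satisfies $\|f-\Pi f\|_2\le b^{-1/2}\|\nabla f\|_2$.

It remains to bound $\|\nabla f\|_2$. The field $\nabla\log f$ is affine with coefficients at most $e^{CR}$. The measure $f^2\varphi$ is Gaussian, with mass and mean at most $e^{CR}$ and covariance at most $3I$. Hence $\|\nabla f\|_2\le e^{CR}$, and some $b\le e^{CR}$ suffices. ∎

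**Lemma 4.** *Let $M=\exp(L^C)$ in general, and $M=n^C$ for a common covariance. Suppose $\eta\le M^{-C}$. With $M^C$ operations one can compute at most $M$ Gaussian densities $g_a$ with the following property. With probability at least $0.9$, there exist real $\psi_a^*\in\mathcal P_M$, in the standard coordinates of $g_a$, such that*
$$\sum_a\|\psi_a^*\|_\wedge\le M,\qquad\Big\|p-\sum_ag_a\psi_a^*\Big\|_1\le4n^{-2}.$$

*Proof.* We argue with exact samples and probes. By Lemmas 1 and 2, simulating all of them changes the success probability by at most $0.01$. Call $k$ *heavy* if $\pi_k\ge n^{-3}$. The other components have total mass at most $n^{-2}$.

*Step 1: shapes.* Start from $W=I$ and repeat the following $J=\lceil5L\rceil$ times. Run a probe with shape $W$ and $R=\lceil CL\rceil$. Clip the eigenvalues of $\hat S$ to $[0,1]$, which does not increase its error. Then update
$$W\leftarrow W^{1/2}\exp(2\hat S-I)\,W^{1/2}.\tag{10}$$
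All iterates have eigenvalues in $[n^{-6},n^6]$.

Fix a heavy $k$. Given the past, each probe has label $k$ and satisfies (8) with probability at least $n^{-3}/2$. Suppose this happens all $J$ times. Let $\ell\in\mathbb R^d$ list, in increasing order, the logarithms of the eigenvalues of $W^{-1}\Sigma_k$. If $\hat S$ were equal to $S_k$, the update would apply
$$\chi(z)=z-\tanh(z/2)$$
to each coordinate of $\ell$. This map is increasing and $1$-Lipschitz. It reduces $|z|$ by at least $0.46\min(1,|z|)$. Initially $\|\ell\|_\infty\le L$, so $J$ exact updates would give $|\ell|\le1$.

To bound the effect of the error, join $2S_k-I$ to $2\hat S-I$ by a segment $G(\theta)$. Along it $\|G\|_{\rm op}\le1$. By first-order perturbation theory, the derivatives of the logarithmic eigenvalues are, up to sign, the diagonal entries of
$$e^{-G/2}(e^G)'e^{-G/2}=\int_{-1/2}^{1/2}e^{yG}G'e^{-yG}\,dy$$
in an orthonormal basis. This matrix has Frobenius norm at most $e\|G'\|_F$. Each update therefore differs from the exact one by at most $CL$ in Euclidean norm. Since $\chi$ is $1$-Lipschitz, these errors add. In the frame of the final $W$,
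$$\|\log\Sigma_k\|_F^2\le D:=CL^4.\tag{11}$$
Run $n(2n^3)^J$ independent trials and keep every final shape. Except with probability $ne^{-n}$, each heavy component satisfies (11) for one of them.

*Step 2: centres.* For every retained shape, run further probes with $R=\lceil CDL\rceil$. Each probe contributes the Gaussian $\mathcal N(2\hat m-Y,I)$, written in that shape's frame. Discard centres of norm larger than $n^C$.

Fix a heavy $k$ and a frame satisfying (11). Let $F$ be spanned by the eigenvectors of $\Sigma_k$ with eigenvalue above $3/2$. Then $\dim F\le CD$. Let $\Gamma$ equal $I$ on $F$ and $\Sigma_k$ on $F^\perp$. We have
$$\mathcal N(\mu_k,\Sigma_k)=\mathbb E_u\,\mathcal N(\mu_k+u,\Gamma),\qquad u\sim\mathcal N(0,\Sigma_k-\Gamma).\tag{12}$$

For a probe with label $k$, the vector $\xi=(\Sigma_k+I)^{-1/2}(Y-\mu_k)$ is standard Gaussian, and
$$2m_k-Y=\mu_k+(\Sigma_k-I)(\Sigma_k+I)^{-1/2}\xi.\tag{13}$$
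Associate with this probe the vector $u=(\Sigma_k-\Gamma)^{1/2}\xi$, which has the law in (12). The difference between (13) and $\mu_k+u$ is a centred Gaussian. Along an eigenvector with eigenvalue $\lambda>3/2$, its variance is
$$\Big(\sqrt{\lambda-1}-\frac{\lambda-1}{\sqrt{\lambda+1}}\Big)^2\le2.$$
Along the others, it is $(\lambda-1)^2/(\lambda+1)\le C\min(1,\log^2\lambda)$. By (3) and (8), a probe has label $k$ and violates
$$|2\hat m-Y-\mu_k-u|^2\le CR\tag{14}$$
with probability at most $2e^{-R/2}$.

With probability at least $1-n^{-3}$, the vector $u$ lies in a ball of radius $n^C$ in $F$. Divide this ball into at most $H=n^{CD}$ cells of diameter at most one. The cells of probability at least $1/(n^3H)$ carry all but $2n^{-3}$ of the mass. Choose the constant in $R$ so that $2e^{-R/2}\le1/(2n^6H)$.

For each such cell, a probe has label $k$, has $u$ in the cell, and satisfies (14) with probability at least $1/(2n^6H)$. Use $\lceil n^7H\rceil$ probes per shape. Then this occurs for every heavy $k$ and every such cell, except with probability $nHe^{-n/2}$.

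Consequently, for all $u$ outside a set of probability $2n^{-3}$, some listed centre lies within $C\sqrt R$ of $\mu_k+u$. Apply Lemma 3(i) to $\mathcal N(\mu_k+u,\Gamma)$ relative to that listed Gaussian. Average over $u$ and over heavy $k$. The $L^1$ error is at most $4n^{-2}$, and the total weight is at most $e^{CLR}=\exp(CL^6)$.

*Step 3: a common covariance $\Sigma$.* Here Step 1 can be avoided. Let $\mathcal J=\mathbb E_p[s_0s_0^\top]$. Jensen's inequality and (2) give $\mathcal J\preceq\Sigma^{-1}$. By Stam's inequality,
$$\tfrac12\log\det(2\pi e\mathcal J^{-1})\le\mathsf h(p)\le\log K+\tfrac12\log\det(2\pi e\Sigma).$$
Thus $\det\mathcal J^{-1}\le K^2\det\Sigma$.

The Cramér–Rao inequality gives $\mathcal J\succeq I/(2n^2)$. An average of $\hat s_0\hat s_0^\top$ over $n^C$ samples therefore yields, with probability at least $0.99$, a matrix $\hat{\mathcal J}$ between $(1-\frac1{2d})\mathcal J$ and $(1+\frac1{2d})\mathcal J$. Take $W=(1+\frac1{2d})\hat{\mathcal J}^{-1}$. In its frame,
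$$\Sigma\preceq I,\qquad\det\Sigma\ge\frac1{3K^2},\qquad\operatorname{tr}(I-\Sigma)\le\log(3K^2).$$

Run $n^4$ probes with $R=\lceil CL\rceil$. By (13), (3) and (8), every heavy $\mu_k$ lies within $C\sqrt L$ of a listed centre, except with probability $ne^{-n/2}$. Lemma 3(ii) now gives degree and total weight at most $n^C$. ∎

### A.4 Compressing a bounded function

Fix a Gaussian and work in its standard coordinates. Let $\mathcal B$ be the univariate polynomials of degree less than $M$. A *chain* is a sequence of spaces with $U_0=\mathbb R$ and $U_i\subset U_{i-1}\otimes\mathcal B$ for $i\le d$.

We store an orthonormal basis of each $U_i$, expressed in terms of the basis of $U_{i-1}$ and the Hermite basis of $\mathcal B$. Every element of $U_d$ is then a matrix product as in (6).

**Lemma 5.** *Let $h:\mathbb R^d\to[-1,1]$ admit independent unbiased evaluations with values in $[-1,1]$, and let $0<\kappa<1$. Any chain can be enlarged, adding at most $2/\kappa$ to each dimension, so that the projection $P$ onto the new $U_d$ satisfies*
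$$|\langle h-Ph,\psi\rangle|\le\sqrt{2\kappa d}\,\|\psi\|_\wedge\qquad(\psi\in\mathcal P_M).$$
*One can also compute an element of $U_d$ within $\kappa$ of $Ph$. The failure probability is at most $\kappa$. The cost is polynomial in $d$, $M$, $1/\kappa$ and the dimensions of the chain.*

*Proof.* Suppose $U_{i-1}$ has been enlarged. On $U_{i-1}\otimes\mathcal B$, consider the form
$$\rho(\phi,\phi')=\mathbb E\big[\phi(x)\phi'(x')h(x,y)h(x',y)\big],$$
where $x,x'\in\mathbb R^i$ and $y\in\mathbb R^{d-i}$ are independent standard Gaussians. It is positive semidefinite, and its trace is at most one by Bessel's inequality.

In an orthonormal basis, each entry has an unbiased estimator of variance at most one. Estimate $\rho$ within $\kappa/2$ in operator norm. Add to $U_i$ the eigenvectors of the estimate with eigenvalue above $\kappa$. There are at most $2/\kappa$ of them. Afterwards, $\rho(\phi,\phi)\le2\kappa\|\phi\|_2^2$ on the orthogonal complement of $U_i$.

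Take a product $\psi=\psi_1\otimes\dots\otimes\psi_d$ with unit factors. Put $u_0=1$, and decompose $u_{i-1}\otimes\psi_i=u_i+r_i$ with $u_i\in U_i$ and $r_i\perp U_i$, using complex scalars. Then
$$\psi=u_d+\sum_ir_i\otimes\psi_{i+1}\otimes\dots\otimes\psi_d,\qquad\sum_i\|r_i\|_2^2\le1 .$$
The $i$-th summand is orthogonal to $U_d$, and its inner product with $h$ has modulus at most $\sqrt{2\kappa}\,\|r_i\|_2$. This proves the bound for products, and hence for all $\psi$. The coefficients of $Ph$ also have unbiased estimators of variance at most one. ∎

### A.5 Completion of the proof

Put $\varepsilon=n^{-2}$. Apply Lemma 4, and Lemma 1 with $\beta=\varepsilon$. For $\psi$ in the Hilbert space $\bigoplus_aL^2(g_a)$, write $q_\psi=\sum_ag_a\psi_a$. Note that $\|\psi^*\|\le M$.

Start from $\psi^0=0$ and one chain of zero spaces for each $a$. At step $j$, let $q_j=q_{\psi^j}$ and
$$h_j(x)=\mathbb E\,\operatorname{sign}\big(q_j(x)-\hat f(x)\big),$$
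where the expectation is over $\hat f(x)$. This function has the evaluations required by Lemma 5. The guarantee for $\hat f$ gives, pointwise,
$$h_j\,(q_j-f)\ge(1-2\varepsilon)|q_j-f|-2\varepsilon f .$$
Integrating and using $\|f-p\|_1\le\varepsilon$,
$$\int h_j\,(q_j-p)\ge\tfrac12\|q_j-p\|_1-4\varepsilon.\tag{15}$$

For each $a$, enlarge its chain by Lemma 5 and let $u^j_a$ be the computed approximation to $P_ah_j$. Set
$$\psi^{j+1}=\psi^j-(\varepsilon/M)\,u^j,$$
and run $J=\lceil M^3/\varepsilon^2\rceil$ steps. Since $\|u^j\|^2\le4M$, expanding $\|\psi^{j+1}-\psi^*\|^2$ and summing gives
$$\frac1J\sum_{j<J}\langle u^j,\psi^j-\psi^*\rangle\le\tfrac52\varepsilon .$$

The chains only grow, so $\psi^j_a$ lies in the range of $P_a$. Lemma 5 therefore yields
$$\int h_j\,(q_j-q_{\psi^*})\le\langle u^j,\psi^j-\psi^*\rangle+\kappa\sqrt M\,\|\psi^j-\psi^*\|+M\sqrt{2\kappa d}.$$
We have $\|\psi^j\|\le2J$. With $\kappa=M^{-C}$, the last two terms total at most $\varepsilon/2$, and all calls to Lemma 5 succeed with probability at least $0.99$.

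Combine these estimates with (15) and $\|q_{\psi^*}-p\|_1\le4\varepsilon$. The average $q=J^{-1}\sum_{j<J}q_j$ satisfies
$$\|q-p\|_1\le22\varepsilon\le1/n .$$
It belongs to $\mathcal M(M^C)$ and is computed in $M^C$ operations. ∎

## Appendix B. Proof of Theorem 2

Let $x_t$ solve (1) with $x_T\sim p_T$, and put $t_*=n^{-14}$. If $T\le t_*$, the identity map suffices. Otherwise, the bound $\mathbb E|\dot x_t|\le n/2$ and Markov's inequality show that
$$\sup_{t\le T}|x_t|\le n^{14},\qquad|x_{t_*}-x_0|\le n^{-2},\tag{16}$$
except with probability $n^{-11}$. It is enough to approximate $x_{t_*}$.

Fix $\varrho=n^{-C}\le n^{-9}$. By the crude bounds, we can choose it so that, on each ball $B(x,2\varrho)$ with $|x|\le n^{14}$, the density $p_t$ varies by at most a factor two and $\nabla s_t$ varies by at most $1/n$.

### B.1 Score networks from the learned density

**Lemma 6.** *Let $q\in\mathcal M(N_0)$ satisfy $\|q-p\|_1\le\varepsilon\le n^{-C}$, with $N_0\ge1/\varepsilon$. For each $t\in[t_*/2,T]$, one can construct a network $\tilde s_t$ of size $N_0^C$ and depth $C\log N_0$ such that*
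$$\sup_{B(x_t,2\varrho)}|\tilde s_t-s_t|\le n^C\sqrt\varepsilon$$
*on the event (16), outside a further set of probability $n^C\sqrt\varepsilon$.*

*Proof.* Let $\varphi_t$ be the density of $\mathcal N(0,tI)$ and put $q_t=q*\varphi_t$. Define
$$E(x)=\sup_{B(x,2\varrho)}\big(|q_t-p_t|+|\nabla q_t-\nabla p_t|\big).$$
This is at most the convolution of $|q-p|$ with
$$\varphi_t(z)\,e^{2\varrho|z|/t}\Big(1+\frac{|z|+2\varrho}t\Big).$$
Since $2\varrho\le\sqrt{t/d}$, this kernel has integral at most $n^C$. Thus $\int E\le n^C\varepsilon$. By Markov's inequality, $E(x_t)\le\sqrt\varepsilon\,p_t(x_t)$ outside the stated exceptional set. On the ball we then have
$$|\nabla q_t/q_t-s_t|\le n^C\sqrt\varepsilon,\qquad e^{-n^C}\le q_t\le e^{n^C}.$$

A Hermite polynomial times a univariate Gaussian is a multiple of a derivative of that Gaussian. Convolution simply adds $t$ to its variance. Hence $q_t$ and $\nabla q_t$ are explicit sums of Gaussians times products of polynomial matrices.

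ReLU–ReQU networks multiply exactly and can be run in parallel [1, Lemmas 2 and 3]. Balanced multiplication trees therefore compute these polynomials within the stated size and depth. For each Gaussian factor, a Taylor polynomial of degree $N_0^{C'}$ has error $\exp(-N_0^C)$ on the relevant bounded set.

To divide, let $y_0(z)$ be the piecewise linear interpolant of $1/z$ at the powers of two covering the range of $q_t$. It is a ReLU network with one hidden layer and $n^C$ units, and $1\le zy_0(z)\le9/8$. Each Newton step $y\leftarrow y(2-zy)$ squares the relative error, so $C\log N_0$ steps suffice. ∎

### B.2 Continuation in complex time

**Lemma 7.** *Fix $t\le T$ and $R\ge1$, and put $\tau=t+1/n$. Outside a set of $x$ of $p_t$-measure $CKe^{-R}$, the following holds. The map $(u,z)\mapsto\Phi_{t+u\leftarrow t}(z)$ extends holomorphically to*
$$|u|\le c\tau R^{-3/2},\qquad|z-x|\le c\sqrt\tau/R .$$
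*There it is $4$-Lipschitz in $z$ and bounded by $n^C(1+|x|)$.*

*Proof.* Rescale so that $\tau=1$. Then $A_j=(\Sigma_j+tI)^{-1}\preceq I$. For complex $|u|\le1/2$, put $A_j(u)=(I+uA_j)^{-1}A_j$. Dot products below are bilinear.

Let $(k,x)$ be a labelled sample from $p_t$, and write $v=s_{k,t}(x)$. The flow of component $k$ alone is
$$y_u=\mu_k+M_u(x-\mu_k)=x-N_uv,\qquad M_u=(I+uA_k)^{1/2},\quad N_u=u(I+M_u)^{-1}.$$
Let $\ell_j(u)$ and $g_j(u)$ be the value and gradient of $\log(p_{j,t+u}/p_{k,t+u})$ at $y_u$. With $F(A)=(I+uA)^{-1}(I+AN_u)$, direct substitution gives
$$g_j(u)=(I+uA_j)^{-1}g_j(0)+\big(F(A_j)-F(A_k)\big)v.$$

Use the notation of (4) with $P_1=p_{k,t}$ and $P_2=p_{j,t}$. The resolvent identity gives $\|F(A_j)-F(A_k)\|_F\le C\Delta$. Hence $g_j(u)=a+E\xi$, where
$$|a|+\|E\|_F\le C\Delta,\qquad\|E\|_{\rm op}\le C.$$
The field $G=M_u^{-1}g_j(u)$ satisfies the same bounds. By the heat equation and (4),
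$$\begin{aligned}2\ell_j'(u)&=\operatorname{div}_xG+v\cdot G+g_j(u)\cdot g_j(u)\\&=\big[\operatorname{div}_xG-(\bar A^{1/2}\xi)\cdot G\big]-\tfrac12g_j(0)\cdot G+g_j(u)\cdot g_j(u).\end{aligned}$$
The bracket is a centred quadratic polynomial in $\xi$, whose linear and quadratic coefficients have Euclidean and Frobenius norm at most $C\Delta$. Applying (3) to real and imaginary parts, and then Hölder's inequality,
$$\mathbb E_\nu\exp\big(c|g_j(u)|^2+c|\ell_j'(u)|\big)\le Ce^{\Delta^2/4}\le C/\alpha .$$

Let $Z_j=\sup_{|u|\le1/4}(|g_j(u)|^2+|\ell_j'(u)|)$. By subharmonicity, this supremum is at most three times the average over $|u|=1/2$. Jensen's inequality gives $\int\sqrt{P_1P_2}\,e^{cZ_j}\le C$. By (5), except with probability $CKe^{-R}$,
$$\sum_j\gamma_j(x)e^{cZ_j}\le e^R.\tag{17}$$

Fix $x$ for which (17) holds with some $k$. Let $|u|,|w|\le\kappa:=c'/R$. Passing from $(x,t)$ to $(y_u+w,t+u)$ changes the log-odds of $j$ against $k$ by an amount $\theta_j$ with
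$$|\theta_j|\le|u|Z_j+|w|\sqrt{Z_j}+2|w|^2\le\kappa(2Z_j+3).$$
For small $c'$, Jensen's inequality and (17) give $\sum_j\gamma_je^{2|\theta_j|}\le3/2$. In particular, the normalizing sum $\sum_j\gamma_je^{\theta_j}$ has modulus at least $1/2$.

At the new point, the scores of $j$ and $k$ differ by at most $\sqrt{Z_j}+1$. Moreover, (17) gives $\sum_j\gamma_jZ_j\le CR$. By Cauchy–Schwarz, $(s_{t+u}-s_{k,t+u})(y_u+w)$ is holomorphic and bounded by $C\sqrt R$.

The deviation $w=\Phi_{t+u\leftarrow t}(z)-y_u$ solves
$$w'=\tfrac12A_k(u)w-\tfrac12(s_{t+u}-s_{k,t+u})(y_u+w).$$
For $|w(0)|\le\kappa/2$, the holomorphic solution exists and satisfies $|w|\le\kappa$ when $|u|\le c\kappa/\sqrt R$. Cauchy's estimate in $w(0)$ gives the Lipschitz bound for $|w(0)|\le\kappa/4$. The size bound follows from $|y_u-x|\le|v|$. ∎

### B.3 Completion of the proof

**Part (a).** Take $R=CL$, and let $\rho=cR^{-3/2}$ be the relative radius in Lemma 7. Starting from $t_0=T$, define
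$$t_{i+1}=\max\{t_*,\ t_i-\rho\tau_i/8\},\qquad\tau_i=t_i+1/n .$$
This grid reaches $t_*$ within $J=\lceil CL^{5/2}\rceil$ steps. Lemma 7 applies at every $(t_i,x_{t_i})$, except with probability $n^{-11}$.

We build one network for each segment. Suppose its input $z$ lies within $\varrho/2$ of $x_{t_i}$. Choose $\theta=n^{-C}$ smaller than $t_*/2$ and $\rho/(8n)$. By the crude bounds, we may also require that the Picard map of (1) on $[t_i-\theta,t_i]$ has two properties on paths in $B(x_{t_i},\varrho)$. It contracts by a factor $1/2$, and its values stay within $\varrho/4$ of $z$.

Replace its integral by a Riemann sum with $m$ nodes, and its scores by the networks of Lemma 6. Starting from the constant path, $j$ iterations approximate $\Phi_{t_i+u\leftarrow t_i}(z)$ at the nodes with error at most
$$2^{-j}+n^C\big(m^{-1}+\sqrt\varepsilon\big).$$
All evaluations lie within $2\varrho$ of the exact trajectory, so Lemma 6 applies. Within each iteration, the nodes are processed in parallel.

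Let $m$ be a multiple of $r$. Interpolate the values at $u_l=-l\theta/r$, for $0\le l\le r$, by a polynomial of degree $r$. Evaluate it at $u_*=t_{i+1}-t_i$. All these points lie in $[-\rho\tau_i/8,0]$. For exact values, Hermite's remainder formula on the circle $|u|=\rho\tau_i$ bounds the error by $n^C7^{-r}$. The absolute Lagrange coefficients sum to at most $(r+1)(rn/\theta)^r\le e^{CrL}$.

The errors $e_i$ of the composed network therefore satisfy $e_0=0$ and, as long as $e_i\le\varrho/2$,
$$e_{i+1}\le4e_i+n^C7^{-r}+e^{CrL}\big(2^{-j}+m^{-1}+\sqrt\varepsilon\big).$$
Choose $r=CJ$. Then choose $j$, $\log m$ and finally $\log(1/\varepsilon)$ to be sufficiently large multiples of $L^{7/2}$. By induction, $e_i\le\varrho/2$ throughout. The exceptional sets of Lemma 6 have total probability at most $Jmn^C\sqrt\varepsilon\le n^{-11}$.

Theorem 1, with $\lceil1/\varepsilon\rceil$ in place of $n$, supplies $q$ with $N_0=\exp(L^C)$. The network has size $\exp(L^C)$ and depth $O(Jj\log N_0)\le L^C$.

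Finally, clip its output to $[-n^3,n^3]^d$. Clipping is $1$-Lipschitz, and by Gaussian tails it moves $x_0$ by less than $n^{-2}$ in $L^2$. The total $L^2$ error is at most
$$3n^{-2}+2n^{7/2}\,(3n^{-11})^{1/2}\le1/n .$$

**Part (b).** Enlarge $n$ so that $n\ge2/\delta$. This preserves a bound of the form $n^{C/\delta}$. Let $V_t=\operatorname{tr}\operatorname{Cov}_\gamma(s_{k,t})(x_t)$. By (2), the largest eigenvalue of $\nabla s_t(x_t)$ is at most $V_t$.

The quantity $\mathsf h(p_t)-\sum_k\pi_k\mathsf h(p_{k,t})$ is the mutual information between label and sample, so it lies in $[0,\log K]$. By de Bruijn's identity, its derivative is $-\frac12\mathbb EV_t$. Markov's inequality shows that, except with probability $\delta/2$,
$$\exp\Big(\tfrac12\int_0^TV_t\,dt\Big)\le K^{2/\delta}.$$

Let $\Psi$ take $m$ equal Euler steps from $T$ to $t_*$, using the networks of Lemma 6. Suppose the Euler polygon has so far stayed within $\varrho$ of $x_t$. Then it solves (1) up to a defect $n^C(m^{-1}+\sqrt\varepsilon)$. In this tube, $\nabla s_t\preceq(V_t+1/n)I$. Grönwall's inequality bounds its distance from $x_t$ by
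$$n^CK^{2/\delta}\big(m^{-1}+\sqrt\varepsilon\big).$$

Choose $m$ and then $1/\varepsilon$ of the form $n^{C/\delta}$, so that this is at most $\varrho/2$ and $mn^C\sqrt\varepsilon\le n^{-11}$. The polygon then never leaves the tube. Together with (16), the error is at most $1/n$ outside a set of probability $\delta/2+2n^{-11}\le\delta$. The polynomial case of Theorem 1 supplies $q$ in $n^{C/\delta}$ operations. ∎
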